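# TACO Beyond One Input: A Sharp Separation from Adam in Least-Squares Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang et al. (2026) introduced TACO, an optimizer that changes one entry per column of an $m\times n$ weight matrix. They proved that when the loss depends on a single input, TACO and Adam fit a given output with the same weights. We determine how far this equivalence extends. For $m\ge2$, it holds for all losses and step sizes exactly when the span of the inputs has a basis with disjoint supports.

To measure its failure elsewhere, we study full-batch least squares in the small-step limit and compare the squared Frobenius norms of the two weight changes. For well-conditioned inputs and targets without dominant rows, TACO's is at most $O(m)$ times Adam's. An explicit example with two inputs attains this order. So do rotation-invariant random data with bounded targets, $n\ge m$ and any fixed number $N\ge4$ of inputs, when TACO's history is not truncated. In that case TACO's whole weight change concentrates on $O(n)$ entries, at the scale of an optimal matching between rows and columns.

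For well-conditioned Gaussian inputs with $N=o(n)$, the ratio diverges for every history setting and every target that has diverging stable rank and no dominant rows. In both random models, TACO's weight change becomes orthogonal to Adam's, while Adam's stays correlated with Muon's.

## 1 Introduction

Fine-tuning a wide layer on a few inputs leaves many weight matrices that fit the data, and the optimizer decides which one is returned. Qu et al. (2026) use this freedom to explain *optimizer mismatch*, the loss of quality seen when an Adam-pretrained model is fine-tuned with Muon. On least squares with one input, they show that sign descent and Muon select different solutions.

TACO (Jiang et al., 2026) is steepest descent in the $1\to1$ operator norm. Its updates have one nonzero per column, which allows a very small optimizer state. Its authors also give a reason to hope that it avoids the mismatch. If the loss depends on $W$ only through $Wz$ for one input $z$, then TACO and an Adam proxy both realize an output correction $r$ by the weight change $r\operatorname{sign}(z)^\top/\|z\|_1$. Muon instead uses $rz^\top/\|z\|_2^2$ (their Theorems 3 and 4).

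With one input, all columns of the gradient are parallel, so they all select the same row. With more inputs they need not. This raises the following question.

> *Does TACO stay close to Adam when there is more than one input, and if not, how far apart can they end?*

We measure the separation by the **drift ratio**
$$
\Gamma=\frac{\|\Delta_{\rm TACO}\|_F^2}{\|\Delta_{\rm Adam}\|_F^2},
$$
where $\Delta$ is the total weight change. For a fresh centered input $x$ with identity covariance, $\mathbb E\|\Delta x\|_2^2=\|\Delta\|_F^2$. Thus $\Gamma$ compares how much the two optimizers disturb the layer on unseen inputs. The one-input theorem gives $\Gamma=1$.

Our contributions are as follows.

*(i)* **The exact range of the equivalence.** For $m\ge2$, it extends to the inputs that split into independent one-input problems, and to no others (Theorem 1).

*(ii)* **The worst-case separation.** For least squares with small steps and regular data (Assumption 1), $\Gamma=O(m)$. Two inputs suffice for $\Gamma\ge4m/\pi^2$ (Theorems 2 and 3).

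*(iii)* **A matching law for TACO's implicit bias.** With untruncated history, we bound TACO's least-squares endpoint by a transport cost between the rows of the target and of the input matrix (Theorem 4). For isotropic random data with bounded targets, $n\ge m$ and a fixed number $N\ge4$ of inputs, this gives $\Gamma=\Theta(m)$, so the worst-case order is also the typical one. For $N=2$ and $N=3$ the lower bounds are of order $\sqrt m$ and $m/\log m$ (Theorem 5).

*(iv)* **Truncated history and general targets.** For least squares with well-conditioned Gaussian inputs and $N=o(n)$, $\Gamma$ diverges for every target with diverging stable rank and no dominant rows. This covers TACO's sparse history (Theorem 6).

All results concern exact gradients and exact arithmetic.

## 2 Related Work

**Operator-norm optimizers and mismatch.** Bernstein and Newhouse (2024) and Pethick et al. (2025) derive optimizers as steepest descent in operator norms. The closest results to ours are the one-input endpoint formulas of Qu et al. (2026) and Jiang et al. (2026). The positive half of Theorem 1 applies the argument of Jiang et al. block by block. We know of no earlier comparison of the TACO and Adam limits for several inputs.

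**Implicit bias.** For separable classification, steepest descent and Adam maximize a margin in the associated norm under suitable step sizes (Gunasekar et al., 2018; Zhang et al., 2024; Fan et al., 2025). Gronich and Vardi (2026) show that the schedule matters for Adam. Least squares has no such general rule: Gunasekar et al. show that steepest descent can miss the minimum-norm solution even with infinitesimal steps. We therefore have to control the trajectory itself. The sign flow as a small-step limit of Adam appears in Ma et al. (2021).

**Gradient flows and greedy approximation.** With untruncated history, TACO's residual follows the gradient flow of a one-homogeneous convex function. Extinction times of such flows are studied by Bungert and Burger (2020). Our comparison argument starts from the classical monotonicity estimate (Brezis, 1973). We add a reference path built from transport plans and retain a term that locates the updated entries. The decay estimate for Theorem 6 adapts the analysis of greedy algorithms by DeVore and Temlyakov (1996).

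**Random matching.** The dimension dependence in Theorem 5 comes from the matching problem of Ajtai et al. (1984). We obtain the estimate we need by the heat-kernel method of Ambrosio et al. (2019) and Ledoux (2017), using an inequality of Peyre (2018).

## 3 Continuation Geometry with Several Inputs

**Setup and notation.** The $N$ inputs are the columns of $Z\in\mathbb R^{n\times N}$, which has rank $N$. The objective is $F(W)=\phi(WZ)$ for $W\in\mathbb R^{m\times n}$. The *least-squares* case is $\phi(U)=\frac12\|U-U^\star\|_F^2$, for which we write
$$
\Delta=W-W_0,\qquad R=U^\star-W_0Z,\qquad A=R-\Delta Z.
$$
We call $R$ the target and $A$ the residual. Then $-\nabla F=AZ^\top$, and a *solution* is a matrix with $\Delta Z=R$.

The rows of $Z,R,A$ are $z_j,r_i,a_i\in\mathbb R^N$. We write $|x|$ for the Euclidean norm and $\hat x=x/|x|$. For matrices, $\|\cdot\|_{1\to1}$ is the largest $\ell_1$ norm of a column, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_2$ is the spectral norm. Inner products and cosines are those of the Frobenius norm.

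**The three optimizers.** We use the definitions of Jiang et al. Let $G_t=\nabla F(W_t)$. In each column, $\mathcal H_k$ keeps the $k$ entries of largest magnitude and $\mathcal S$ keeps only the sign of the largest one. Ties go to the smaller row index. TACO is
$$
M_t=\mathcal H_k\big(\mu M_{t-1}+(1-\mu)G_t\big),\qquad W_{t+1}=W_t-\eta_t\tfrac mn\mathcal S(M_t),
$$
with $M_{-1}=0$, $0\le\mu<1$ and $1\le k\le m$. Its history is *untruncated* if $k=m$ or if $\mu=0$. The case $\mu=0$ is vanilla TACO.

Adam moves by $-\eta_t\hat M_t/\sqrt{\hat V_t}$. Here $\hat M_t$ and $\hat V_t$ are the bias-corrected moving averages of $G_t$ and $G_t\odot G_t$, with parameters $\beta_1,\beta_2\in[0,1)$, and $0/0=0$. We assume $\beta_1^2<\beta_2$, or else $\beta_1=\beta_2=0$, which is sign descent. By Cauchy–Schwarz, the entries of Adam's direction are bounded by
$$C_\beta=\big((1-\beta_2)(1-\beta_1^2/\beta_2)\big)^{-1/2}$$
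in the first case, and by $C_\beta=1$ in the second.

Muon moves along the polar factor of its momentum, computed from the compact SVD. The rows of its updates lie in the span of the inputs, so the only solution it can reach is
$$\Delta_{\rm Muon}=R(Z^\top Z)^{-1}Z^\top.$$

**When the limits agree.** Call $Z$ *decoupled* if its nonzero rows lie on exactly $N$ lines through the origin. Equivalently, the span of the inputs has a basis with disjoint supports. One input is always decoupled. For $2\le N<n$, almost no $Z$ is.

**Theorem 1 (Exact range of the equivalence).** *Let $m\ge2$.*

*(a) Suppose that $Z$ is decoupled. For any differentiable $\phi$, any hyperparameters and any step sizes, if TACO and Adam converge from $W_0$ to limits with the same output $WZ$, then the limits are equal.*

*(b) Suppose that $Z$ is not decoupled, and let $\bar\eta>0$. There is a least-squares target on which vanilla TACO and sign descent, each with suitable step sizes in $(0,\bar\eta]$, converge to different solutions.*

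Theorem 1 leaves room for an approximate equivalence. The next example rules out any that is uniform in the width.

**Theorem 2 (Separation with two inputs).** *Let $m=n\ge3$ be odd. Consider least squares with*
$$z_j=r_j=\big(\cos(\pi j/m),\ \sin(\pi j/m)\big),\qquad K=ZZ^\top .$$
*Every Adam run that converges to a solution has limit $\Delta_{\rm Adam}=\sin(\frac{\pi}{2m})\operatorname{sign}(K)$. Every such TACO run with untruncated history has limit $\Delta_{\rm TACO}=I$. For arbitrary $\mu$ and $k$, TACO converges to $\Delta_{\rm TACO}=I$ whenever its step sizes are positive and sum to one. These limits satisfy*
$$
\Gamma\ge\frac{4m}{\pi^2},\qquad \cos(\Delta_{\rm TACO},\Delta_{\rm Adam})=\frac1{\sqrt m},\qquad \cos(\Delta_{\rm Muon},\Delta_{\rm Adam})\ge\frac{2\sqrt2}{\pi}>0.9 .
$$

In this example Adam is close to Muon and nearly orthogonal to TACO. The cause is geometric. Column $j$ of vanilla TACO acts on the point of $\operatorname{conv}\{\pm a_i\}$ that is extreme in direction $z_j$. With one input this hull is a segment, and all columns work on the same row. With two inputs it can have $2m$ vertices, and each column keeps to its own row.

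## 4 Implicit Bias and Optimal Matching

From now on the loss is least squares and $R\neq0$. Since limits can depend on the step sizes, we pass to the small-step limit.

**Small-step endpoints.** Define
$$
\lambda=\min_{|x|=1}\frac1n\sum_j|\langle x,z_j\rangle|>0,\qquad
h(A)=\max_{\|D\|_{1\to1}\le m/n}\langle AZ^\top,D\rangle=\frac mn\sum_j\max_i|\langle a_i,z_j\rangle|.
$$
Put $\gamma=1$ if the history is untruncated and $\gamma=1-\mu$ otherwise.

Let $\Delta(t)$, $t\geq 0$, be a Lipschitz curve with $\Delta(0)=0$, and write $D=\dot\Delta$. It is a *TACO path* if, for almost every $t$,
$$
\|D\|_{1\to1}\le\frac mn,\qquad D_{ij}\langle a_i,z_j\rangle\ge0\ \text{ for all }i,j,\qquad \langle AZ^\top,D\rangle\ge\gamma h(A).\tag{1}
$$
It is an *Adam path* if, for almost every $t$, $\|D\|_{\max}\le C_\beta$ and $D_{ij}=\operatorname{sign}\langle a_i,z_j\rangle$ wherever this sign is nonzero. The *endpoint* of a path is its value at the first time $T$ with $A(T)=0$.

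**Lemma 1 (Paths describe small-step runs).**

*(a) Along a TACO path, $\frac1m\sum_i|a_i|$ decreases at rate at least $\gamma\lambda$ until $A=0$. Along an Adam path, each nonzero $|a_i|$ decreases at rate at least $n\lambda$. In particular, every path has an endpoint.*

*(b) Fix the data and hyperparameters. For every tolerance $\tau>0$ and every sufficiently small constant step size, TACO and Adam reach $\|A_t\|_F\le\tau$. The first such iterate lies within $O(\tau)$ of an endpoint of the corresponding method.*

Paths need not be unique. All bounds below hold for every choice of endpoints $\Delta_{\rm TACO}$ and $\Delta_{\rm Adam}$.

**Assumption 1 (Regular data).** For some $\kappa\ge1$,
$$\max_i|r_i|\le1,\qquad \|R\|_F^2\ge m/\kappa,\qquad \lambda\ge1/\kappa,\qquad \|Z\|_2^2\le\kappa n.$$

The first two conditions say that no target row is much longer than the root-mean-square row. The last two say that the inputs are well conditioned and spread over the coordinates.

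**Theorem 3 (Largest possible separation).** *Under Assumption 1, there are $c,C>0$, depending only on $\kappa,\gamma,C_\beta$, such that*
$$
c\,\Gamma\le\frac{\|\Delta_{\rm TACO}\|_{\max}}{\|\Delta_{\rm Adam}\|_{\max}}\le Cm,\qquad
|\cos(\Delta_{\rm TACO},\Delta_{\rm Adam})|\le\frac C{\sqrt\Gamma},\qquad
\cos(\Delta_{\rm Muon},\Delta_{\rm Adam})\ge c.
$$

The data of Theorem 2 are regular with $\kappa=2$, and the limits found there are endpoints. The worst-case drift ratio on regular data therefore has order $m$. Theorem 3 also turns any lower bound on $\Gamma$ into a separation in angle and in the max norm, which is the norm associated with Adam.

**The matching cost.** Theorem 2 relies on an exact symmetry. We now show that an approximate matching is enough. Suppose that $0<|r_i|\le1$ and $z_j\ne0$ for all $i,j$, and set
$$
\bar r=\frac1m\sum_i|r_i|,\qquad \bar z=\frac1n\sum_j|z_j|,\qquad d_{ij}=\min_\pm|\hat r_i\pm\hat z_j| .
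$$
For a level $\rho\in[0,1]$, let $I_\rho=\{i:|r_i|>\rho\}$ and $m_\rho=|I_\rho|$. Let $w(\rho)$ be the minimum of $\sum_{ij}\pi_{ij}d_{ij}^2$ over couplings $\pi$ of the uniform distribution on $I_\rho$ with the distribution $(|z_j|/(n\bar z))_j$. Put $w(\rho)=0$ if $I_\rho$ is empty. The *matching cost* $\varepsilon\ge0$ is given by
$$
\varepsilon^2=\int_0^1\frac{m_\rho}m\,w(\rho)\,d\rho .
$$
If $m=n$ and all rows have unit length, $\varepsilon$ is the root-mean-square distance in an optimal matching.

**Theorem 4 (Matching law).** *Let the history be untruncated, $0<|r_i|\le1$ and $z_j\neq 0$. Every TACO endpoint $\Delta$ satisfies*
$$
\frac mn\cdot\frac{\bar r}{\bar z}\le\min_{XZ=R}\|X\|_{1\to1}\le\|\Delta\|_{1\to1}\le\frac mn\Big(\frac{\bar r}{\bar z}+\frac{3\varepsilon}\lambda\Big).\tag{2}
$$
*Call $|\Delta_{ij}||z_j|$ the mass of entry $(i,j)$. The total mass is at least $m\bar r$, and for every $\theta>0$,*
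$$
\frac1m\sum_{(i,j):\,d_{ij}>\theta}|\Delta_{ij}||z_j|\le\frac{6\varepsilon}\theta+\frac{3\bar z\varepsilon}\lambda.\tag{3}
$$

When $\varepsilon$ is small, TACO nearly minimizes its own norm and places most of its mass on pairs at distance $O(\varepsilon)$. The columns achieve this although each chooses its row greedily. For random data there are few such pairs.

**Assumption 2 (Isotropic data).** The number $N\ge2$ is fixed and all rows $r_i,z_j$ are independent. The $r_i$ have a fixed rotation-invariant law with $0<|r_i|\le1$. The $z_j$ have a fixed rotation-invariant law with $z_j\ne0$ and $\mathbb E|z_j|^2<\infty$, for example the standard Gaussian law.

**Theorem 5 (Typical separation).** *Let Assumption 2 hold, let the history be untruncated, and put*
$$
g_N(m)=\begin{cases}\sqrt m,&N=2,\\ m/\log(em),&N=3,\\ m,&N\ge4.\end{cases}
$$
*For each $\delta\in(0,\frac12)$ there are $c,C,m_0>0$ such that the following holds with probability at least $1-\delta$ whenever $n\ge m\ge m_0$. The data are regular, with $\kappa$ depending only on the two laws, and*
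$$
c\,g_N(m)\le\Gamma\le Cm .
$$
*Moreover, one set of at most $Cmn/g_N(m)$ entries carries at least a $1-\delta$ fraction of the mass of every TACO endpoint.*

For $N\ge4$ the bounds on $\Gamma$ match, and the set has $O(n)$ entries. Apart from a small fraction of its mass, the entire fine-tuning run is then as sparse as a bounded number of TACO steps, however many steps it takes.

## 5 Sparse History and General Targets

Theorem 5 fixes the number of inputs and needs isotropic targets and untruncated history. A different argument handles many inputs without the last two restrictions, at a weaker rate.

**Assumption 3 (Gaussian inputs, deterministic target).** For a fixed $b\ge1$, the $z_j$ are independent $\mathcal N(0,\Sigma)$ vectors with $I\preceq\Sigma\preceq bI$. The target is deterministic, with $\max_i|r_i|\le1$ and $\|R\|_F^2\ge m/b$.

**Theorem 6 (Separation for general targets).** *Let Assumption 3 hold. Fix $\mu,\beta_1,\beta_2$, let $k$ be arbitrary, and put*
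$$
s=\min\big\{\|R\|_F^2/\|R\|_2^2,\ n/N\big\}.
$$
*With probability tending to one as $s\to\infty$, the data are regular with $\kappa=9b$, and*
$$
\Gamma\ge\exp\big(c\,(\log s)^{\gamma/(1+\gamma)}\big),
$$
*where $c>0$ depends only on $b$ and $\gamma$.*

Together, Theorems 5 and 6 cover every sublinear number of inputs greater than one.

**Corollary 7 (Asymptotic orthogonality).** *Let the $z_j$ be standard Gaussian and the $r_i$ uniform on the unit sphere, all independent. Let the history be untruncated. If $n\ge m\to\infty$ and $2\le N=o(n)$, then $\Gamma\to\infty$ and $\cos(\Delta_{\rm TACO},\Delta_{\rm Adam})\to0$ in probability.*

## 6 Conclusion

The exact equivalence of TACO and Adam extends only to decoupled inputs. On regular least-squares problems with small steps, TACO can disturb unseen inputs by a factor of order $m$ more than Adam, and by no larger order. With untruncated history, this factor is attained on isotropic data as soon as there are four inputs.

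Several questions remain. We do not know the sharp typical rates for $N=2,3$, or the sharp rate in Theorem 6. We have not proved Theorem 5 for truncated history. Our results concern one layer without minibatch noise, so they do not show that TACO suffers a mismatch in practice. They show that the one-input equivalence cannot exclude one.

## Appendix A: Proofs

**Organization.** Section A.1 treats the discrete iterations. Section A.2 develops the small-step limit and the upper bound. Sections A.3 and A.4 prove the matching law and apply it to random data. Section A.5 treats general targets.

### A.1 Continuation Geometry

**Proof of Theorem 1.** (a) Let $\zeta_1,\dots,\zeta_N$ span the $N$ lines. They form a basis because $Z$ has rank $N$. Write $z_j=c_j\zeta_{l(j)}$. Column $j$ of $G_t$ is then $c_j\nabla\phi(W_tZ)\zeta_{l(j)}$.

Each optimizer computes a column of its update from the past gradients of that column, by a rule common to all columns. Multiplying those gradients by $c$ multiplies the result by $\operatorname{sign}(c)$. Hence all weight changes, and their limits, lie in the linear space of matrices with columns $\operatorname{sign}(c_j)x_{l(j)}$, where $x_1,\dots,x_N\in\mathbb R^m$. For such a matrix,
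$$
\Delta Z=\sum_l\Big(\sum_{j:\,l(j)=l}|c_j|\Big)x_l\zeta_l^\top .
$$
The output therefore determines every $x_l$, and hence $\Delta$.

(b) Call a run *admissible* if its step sizes lie in $(0,\bar\eta]$ and it converges to a solution.

Both methods have admissible runs for every target. Indeed, their descent directions satisfy $\langle A,DZ\rangle\ge c\|A\|_F$ and $\|DZ\|_F\le C$, with constants depending only on $Z$ and $m$. The choice $\eta_t=\alpha\|A_t\|_F$ gives
$$\|A_{t+1}\|_F^2\le(1-2\alpha c+\alpha^2C^2)\|A_t\|_F^2.$$
For small $\alpha$, the residual decays geometrically, and the steps are summable and at most $\bar\eta$. If $A_t=0$, the direction vanishes and any later step sizes will do.

Suppose that (b) fails. Then, for each target $R$, all admissible runs of both methods have the same limit $\Lambda(R)$. Sign descent treats the rows independently and leaves a zero row unchanged. An admissible schedule for $R$ therefore remains admissible, with the same first row, when the other rows of $R$ are set to zero. So the first row of $\Lambda(R)$ is a function $\ell(r_1)$ of $r_1$ alone.

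The nonzero rows of $Z$ lie on $q>N$ lines, which forces $N\ge2$. Choose a small open ball $B\subset\mathbb R^N$ and vectors $\zeta_1,\dots,\zeta_q$ spanning the lines, so that $\langle r,\zeta_l\rangle>0$ for all $r\in B$ and all $l$. Let $\sigma_l\in\mathbb R^n$ have entry $\operatorname{sign}\langle\zeta_l,z_j\rangle$ if $z_j$ is on line $l$, and zero otherwise. Put $v_l=Z^\top\sigma_l$.

For each $l$, choose $y_l\perp\zeta_l$ that is orthogonal to none of the other lines. Scale it so that $|\langle y_l,z_j\rangle|>|\langle r,z_j\rangle|$ for all $r\in B$ and all $z_j$ off line $l$.

Consider the target with rows $r,y_l,0,\dots,0$, where $r\in B$. In the first TACO step, exactly the nonzero $z_j$ on line $l$ act on row 1. The step adds $u\sigma_l$ to that row, where $u=\eta_0m/n$, and changes its residual to $r-uv_l$. Continuing with an admissible run gives
$$
\ell(r)-\ell(r-uv_l)=u\sigma_l\qquad(r\in B,\ 0<u\le\bar\eta m/n).
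$$
Exchanging the two points extends this identity to small negative $u$, provided both points lie in $B$.

Since $q>N$, there is a nontrivial relation $\sum_lu_lv_l=0$, and we may take its coefficients arbitrarily small. Summing the identity around the resulting closed polygon in $B$ gives $\sum_lu_l\sigma_l=0$. This is impossible, because the $\sigma_l$ are nonzero and have disjoint supports. ∎

**Proof of Theorem 2.** We have $K_{ij}=\cos(\pi(i-j)/m)$. Thus $K_{jj}=1$, and $0<|K_{ij}|<1$ for $i\ne j$ because $m$ is odd. Also $Z^\top Z=\frac m2I$. Put $\varsigma=\sin(\frac\pi{2m})$.

For fixed $i$, the vectors $\operatorname{sign}(K_{ij})z_j$ make the angles $\pi l/m$ with $z_i$, for $|l|\le(m-1)/2$. Their sum is $z_i\sum_l\cos(\pi l/m)=z_i/\varsigma$. Hence $\operatorname{sign}(K)Z=Z/\varsigma$.

Suppose that all residuals so far have the form $A_t=\alpha_tZ$, so that $G_t=-\alpha_tK$. Adam's next update is then a multiple of $\operatorname{sign}(K)$. With untruncated history, TACO's is a multiple of $\mathcal S(K)=I$. Both updates preserve the form of the residual. By induction, each method stays on one line, and the only solutions on these lines are $\varsigma\operatorname{sign}(K)$ and $I$.

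Now let $\mu,k$ be arbitrary, with positive steps summing to one. We claim by induction that $\alpha_t=1-\sum_{u<t}\eta_u>0$ and
$$
(M_t)_{ij}=-p_{t,ij}K_{ij},\qquad 0\le p_{t,ij}\le p_{t,jj},\qquad p_{t,jj}>0 .
$$
Before truncation the coefficients are $\mu p_{t-1,ij}+(1-\mu)\alpha_t$, which satisfy the same inequalities. The diagonal entry is thus strictly largest in magnitude in its column and is retained. Truncation only replaces other coefficients by zero. Hence $\mathcal S(M_t)=-I$, which completes the induction and gives the limit $I$.

Finally, $\|I\|_F=\sqrt m$, while $\|\Delta_{\rm Adam}\|_F=\langle I,\Delta_{\rm Adam}\rangle=m\varsigma\le\pi/2$. This gives the first two estimates.

For any data, $\Delta_{\rm Muon}$ is the orthogonal projection of every solution onto the matrices whose rows lie in the span of the inputs. Every solution $\Delta$ therefore satisfies
$$
\cos(\Delta_{\rm Muon},\Delta)=\|\Delta_{\rm Muon}\|_F/\|\Delta\|_F.\tag{4}
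$$
Here $\Delta_{\rm Muon}=\frac2mK$ is a rank-two orthogonal projection, with Frobenius norm $\sqrt2$. This gives the third estimate. ∎

For these data, $\lambda\ge\min_{|x|=1}\frac1m\sum_j\langle x,z_j\rangle^2=\frac12$. The curves $tI$ and $t\operatorname{sign}(K)$, stopped at their solutions, are TACO and Adam paths. This justifies the remark after Theorem 3.

### A.2 Small Steps and the Upper Bound

**Proof of Lemma 1.** (a) For almost every $t$, the derivative of $|a_i|$ is $-\sum_jD_{ij}\langle\hat a_i,z_j\rangle$ if $a_i\ne0$, and zero otherwise.

On an Adam path, the first expression equals $-\sum_j|\langle\hat a_i,z_j\rangle|\le-n\lambda$.

On a TACO path, let $a_*\neq0$ be a longest row. All terms $D_{ij}\langle a_i,z_j\rangle$ are nonnegative, so
$$
-\frac d{dt}\sum_i|a_i|\ge\frac{\langle AZ^\top,D\rangle}{|a_*|}\ge\gamma\frac mn\sum_j|\langle\hat a_*,z_j\rangle|\ge\gamma m\lambda .
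$$

(b) Take any sequence of step sizes $\eta\to0$. Place iterate $t$ at time $\eta t$ and interpolate linearly. The curves are uniformly Lipschitz. Along a subsequence they converge locally uniformly, and their derivatives converge weak-$*$. The gradient changes by $O(\eta)$ per step.

For TACO, entry $(i,j)$ of the history before truncation is
$$
(1-\mu)\sum_{u=0}^{l}\mu^u(G_{t-u})_{ij}=(1-\mu^{l+1})(G_t)_{ij}+O(\eta),
$$
where $l$ counts the consecutive preceding steps at which that entry was retained. The factors $1-\mu^{l+1}$ lie in $[1-\mu,1]$, and they are all equal when the history is untruncated. The selected row $i_j$ and selected sign $\sigma_j$ therefore satisfy
$$\sigma_j(G_t)_{i_jj}\ge\gamma\max_i|(G_t)_{ij}|-O(\eta).$$
So the discrete direction satisfies the first condition in (1) exactly and the other two up to $O(\eta)$. The first is a closed convex constraint. The other two are linear in $D$, with locally uniformly convergent coefficients. All three pass to the limit.

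For Adam, $\hat M_t=G_t+O(\eta)$ and $\hat V_t=G_t\odot G_t+O(\eta)$ on bounded time intervals. On any compact interval where the limiting $\langle a_i,z_j\rangle$ is nonzero, entry $(i,j)$ of the descent direction converges uniformly to its sign. The bound $C_\beta$ also passes to the limit.

In both cases the limit is a path, which ends at some time $T$. For small $\eta$ in the subsequence, the tolerance is reached by time $T+\eta$. Along a further subsequence, the stopping times converge to some $T'\le T$ with $\|A(T')\|_F\le\tau$. Part (a) gives $T-T'\le\tau/(\gamma\lambda)$, so $\|\Delta(T')-\Delta(T)\|_F=O(\tau)$. The constant does not depend on the original sequence, which proves the claim. ∎

**Proof of Theorem 3.** Every solution satisfies
$$
\|\Delta\|_F\ge\frac{\|R\|_F}{\|Z\|_2}\ge\frac1\kappa\sqrt{\frac mn},\qquad\text{and hence}\qquad\|\Delta\|_{\max}\ge\frac1{\kappa n}.\tag{5}
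$$
By Lemma 1, an Adam path ends by time $\kappa/n$. Therefore
$$
\|\Delta_{\rm Adam}\|_{\max}\le\frac{C_\beta\kappa}n,\qquad\|\Delta_{\rm Adam}\|_F\le C_\beta\kappa\sqrt{\frac mn}.\tag{6}
$$
Together with (4) and (5), this gives the bound involving Muon.

A TACO path ends by time $\kappa/\gamma$. Hence $\|\Delta_{\rm TACO}\|_{\max}\le\|\Delta_{\rm TACO}\|_{1\to1}\le\kappa m/(\gamma n)$, and the absolute entries of $\Delta_{\rm TACO}$ sum to at most $\kappa m/\gamma$. It follows that
$$
\|\Delta_{\rm TACO}\|_F^2\le\frac{\kappa m}\gamma\|\Delta_{\rm TACO}\|_{\max},\qquad|\langle\Delta_{\rm TACO},\Delta_{\rm Adam}\rangle|\le\frac{C_\beta\kappa^2}\gamma\cdot\frac mn .
$$
By (5) and (6), $\|\Delta_{\rm Adam}\|_{\max}$ has order $1/n$ and $\|\Delta_{\rm Adam}\|_F^2$ has order $m/n$. The remaining claims follow on dividing by these quantities. ∎

### A.3 The Matching Law

We compare TACO with a reference path that shortens the longest residual rows without rotating them. A transport plan nearly realizes this motion within TACO's budget, and TACO's greedy direction descends at least as fast as that plan.

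**Proof of Theorem 4.** Every solution $X$ satisfies
$$
m\bar r\le\sum_{ij}|X_{ij}||z_j|\le n\bar z\,\|X\|_{1\to1}.
$$
This proves the lower bound in (2) and the bound on the total mass. It also shows that the path ends at a time $T\ge T_0:=\bar r/\bar z$.

*Step 1: the reference path.* For $0\le t\le T_0$, define $\rho=\rho(t)\in[0,\max_i|r_i|]$ by
$$\sum_i(|r_i|-\rho)_+=m\bar zt.$$
This function is piecewise linear, with $\dot\rho=-m\bar z/m_\rho$. Let $\bar A(t)$ have rows $\min\{|r_i|,\rho\}\,\hat r_i$. Then $\bar A(0)=R$ and $\bar A(T_0)=0$.

Let $\pi$ be an optimal coupling for $w=w(\rho)$, chosen to depend only on $I_\rho$. Choose signs $\sigma_{ij}\in\{\pm1\}$ with $|\hat r_i-\sigma_{ij}\hat z_j|=d_{ij}$, and set
$$
\bar D_{ij}=m\bar z\,\pi_{ij}\sigma_{ij}/|z_j| .
$$
Every column of $\bar D$ has $\ell_1$ norm $m/n$.

Row $i$ of $-\dot{\bar A}$ equals $m\bar z\sum_j\pi_{ij}\hat r_i$. Hence row $i$ of the error $\Xi:=-\dot{\bar A}-\bar DZ$ is
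$$m\bar z\sum_j\pi_{ij}(\hat r_i-\sigma_{ij}\hat z_j).$$
By Cauchy–Schwarz, $\|\Xi\|_F\le m\bar z\sqrt{w/m_\rho}$. The substitution $m\bar z\,dt=-m_\rho\,d\rho$ now gives
$$
\int_0^{T_0}\|\Xi\|_F\,dt\le\int_0^1\sqrt{m_\rho w}\,d\rho\le\sqrt m\,\varepsilon,\qquad\int_0^{T_0}\rho\,m\bar z\,w\,dt\le m\varepsilon^2.\tag{7}
$$

*Step 2: the comparison inequality.* Let $E=A-\bar A$. Then $\dot E=(\bar D-D)Z+\Xi$, and
$$
\frac12\frac d{dt}\|E\|_F^2=\langle AZ^\top,\bar D-D\rangle+\langle\bar AZ^\top,D-\bar D\rangle+\langle E,\Xi\rangle .
$$
The first term is nonpositive, by (1) with $\gamma=1$.

For the second term, put $Q=\sum_{ij}|D_{ij}||z_j|d_{ij}^2$. We have $|\langle\hat r_i,\hat z_j\rangle|=1-d_{ij}^2/2$. The rows of $\bar A$ have length at most $\rho$, with equality on $I_\rho$. Also $\sum_{ij}|D_{ij}||z_j|\le m\bar z$. Hence
$$
\langle\bar AZ^\top,D\rangle\le\rho\Big(m\bar z-\frac Q2\Big),\qquad\langle\bar AZ^\top,\bar D\rangle=\rho\,m\bar z\Big(1-\frac w2\Big).
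$$
Combining these estimates gives, almost everywhere,
$$
\frac d{dt}\|E\|_F^2+\rho Q\le\rho\,m\bar z\,w+2\|E\|_F\|\Xi\|_F .\tag{8}
$$
Let $E_*=\max_{t\le T_0}\|E(t)\|_F$. Integrating (8) from $E(0)=0$ and using (7) gives $E_*^2\le m\varepsilon^2+2E_*\sqrt m\,\varepsilon$. Solving for $E_*$ and integrating (8) once more, we obtain
$$
E_*\le3\sqrt m\,\varepsilon,\qquad\int_0^{T_0}\rho Q\,dt\le9m\varepsilon^2 .\tag{9}
$$

*Step 3: the endpoint.* Since $\bar A(T_0)=0$, we have $\frac1m\sum_i|a_i(T_0)|\le E_*/\sqrt m\le3\varepsilon$. Lemma 1 gives $T\le T_0+3\varepsilon/\lambda$, which proves (2).

To prove (3), fix $\rho_0>0$, use $|\Delta_{ij}|\le\int_0^T|D_{ij}|\,dt$, and split time into three parts.

- The times $t\le T_0$ with $\rho>\rho_0$ contribute at most $9m\varepsilon^2/(\rho_0\theta^2)$ to the mass on $\{d_{ij}>\theta\}$, by (9).
- The times $t\le T_0$ with $\rho\le\rho_0$ have total length at most $\rho_0/\bar z$, because $|\dot\rho|\ge\bar z$. They contribute at most $m\rho_0$.
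- The times after $T_0$ contribute at most $3m\bar z\varepsilon/\lambda$.

Adding these bounds and taking the infimum over $\rho_0$ proves (3). ∎

### A.4 Isotropic Data

For real $\nu\ge1$, put $\omega(\nu)=g_N(\nu)^{-2/(N-1)}$. This equals $1/\nu$ for $N=2$, $\log(e\nu)/\nu$ for $N=3$, and $\nu^{-2/(N-1)}$ for $N\ge4$. In each case $\omega(\nu)$ is nonincreasing and $\nu\omega(\nu)$ is nondecreasing.

Let $\mathsf u$ be the uniform law on the unit sphere of $\mathbb R^N$, and let $\mathsf W_2$ be the quadratic Wasserstein distance for the chordal metric. We use Theorem 1 of Peyre (2018) in the following form. For a smooth probability density $f$ on the sphere,
$$\mathsf W_2(f\mathsf u,\mathsf u)\le2\|f-1\|_{\dot H^{-1}(\mathsf u)}.$$
That theorem is stated for the geodesic metric, which dominates the chordal one. The next estimate is standard for equal weights, and we include the proof for general weights.

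**Lemma 2 (Weighted matching on the sphere).** *Let $x_1,\dots,x_q$ be independent with law $\mathsf u$. Let $p$ be a fixed probability vector and $\nu=1/\sum_lp_l^2$. Then*
$$\mathbb E\,\mathsf W_2^2\Big(\sum_lp_l\delta_{x_l},\mathsf u\Big)\le C_N\,\omega(\nu).$$

**Proof.** Apply the heat semigroup for time $\tau$ to the weighted measure, and call the resulting density $f$. Linear functions have Laplace eigenvalue $N-1$, so this smoothing has squared transport cost at most $2(1-e^{-(N-1)\tau})\le2N\tau$.

The eigenvalue $\ell(\ell+N-2)\ge\ell^2$ has multiplicity at most $C_N\ell^{N-2}$. Integrating a normalized nonconstant eigenfunction against the weighted measure gives a random variable with mean zero and variance $1/\nu$. Hence
$$
\mathbb E\|f-1\|_{\dot H^{-1}}^2\le\frac{C_N}\nu\sum_{\ell\ge1}\ell^{N-4}e^{-2\tau\ell^2}.
$$
For $\tau\le1$, the sum is $O(1)$ if $N=2$, $O(\log(e/\tau))$ if $N=3$, and $O(\tau^{-(N-3)/2})$ if $N\ge4$. Take $\tau=\nu^{-2/(N-1)}$, and apply Peyre's inequality and the triangle inequality. ∎

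**Proof of Theorem 5.** By the law of large numbers, $\bar r$, $\bar z$, $\|R\|_F^2/m$ and $\|Z\|_F^2/n$ converge to positive constants. The function $x\mapsto\frac1n\sum_j|\langle x,z_j\rangle|$ is $\bar z$-Lipschitz on a fixed sphere, so it converges uniformly to a positive constant. The data are thus regular with probability tending to one.

Condition on the lengths of all rows. The directions are then independent and uniform. With probability tending to one, the lengths satisfy
$$\nu_Z:=\frac{(\sum_j|z_j|)^2}{\sum_j|z_j|^2}\ge cm,$$
and then $\omega(\nu_Z)\le C\omega(m)$. Since $d_{ij}\le|\hat r_i-\hat z_j|$, Lemma 2 and the triangle inequality give, for $m_\rho\geq1$,
$$
\frac{m_\rho}m\,\mathbb E\big[w(\rho)\mid\text{lengths}\big]\le C\,\frac{m_\rho}m\big(\omega(m_\rho)+\omega(m)\big)\le2C\omega(m).
$$
Integrate over $\rho$ and apply Markov's inequality. For large $m$, we get $\varepsilon\le C_1\sqrt{\omega(m)}$ with probability at least $1-\delta/3$.

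Put $\theta=C_2\sqrt{\omega(m)}$ and $\Omega=\{(i,j):d_{ij}\le\theta\}$. If $C_2$ and $m_0$ are large enough, the right side of (3) is at most $\delta\bar r$ on the events above. Then $\Omega$ carries at least a $1-\delta$ fraction of the mass of every TACO endpoint.

Conditionally on the lengths, each pair belongs to $\Omega$ with probability at most $C_N\theta^{N-1}\le C/g_N(m)$. By Markov's inequality, with probability at least $1-\delta/3$,
$$
\sum_{(i,j)\in\Omega}(1+|z_j|^2)\le\frac{Cmn}{g_N(m)}.
$$
This bounds $|\Omega|$. Since $\Omega$ carries mass at least $m\bar r/2$, Cauchy–Schwarz gives
$$
\|\Delta_{\rm TACO}\|_F^2\ge\frac{(m\bar r/2)^2}{\sum_{(i,j)\in\Omega}|z_j|^2}\ge c\,\frac mn\,g_N(m).
$$
Together with (6), this is the lower bound on $\Gamma$. The upper bound follows from Theorem 3. ∎

### A.5 General Targets

We first build an approximate solution with small $1\to1$ norm. Its existence forces TACO to finish quickly. A path that short can fit the target only by relying on rare large entries of $RZ^\top$, which makes its Frobenius norm large.

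**Proof of Theorem 6.** Below, "with high probability" means with probability tending to one as $s\to\infty$.

*Step 1: regularity.* Write $Z=Z'\Sigma^{1/2}$, where $Z'$ is standard Gaussian with rows $z_j'$. The standard Gaussian norm bound gives $\|Z'\|_2\le3\sqrt n$ with probability at least $1-e^{-n/2}$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
$$
\mathbb E\sup_{|x|=1}\Big|\frac1n\sum_j|\langle x,z_j'\rangle|-\sqrt{2/\pi}\Big|\le4\sqrt{N/n}\le\frac4{\sqrt s}.
$$
Since $I\preceq\Sigma\preceq bI$, with high probability $\lambda\ge\frac12$ and the data are regular with $\kappa=9b$.

*Step 2: an approximate solution.* Let $R'=R\Sigma^{-1/2}$. Its rows satisfy $|r_i'|\le1$, and $\|R'\|_2^2\le m/s$. Put $L=\sqrt{(\log s)/8}$, which we may assume is at least one, and define
$$
f(x)=\sqrt{\pi/2}\;e^{L^2/2}\operatorname{sign}(x)\mathbf 1\{|x|>L\}.
$$
For a standard Gaussian $\xi$,
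$$\mathbb E[\xi f(\xi)]=1,\qquad \mathbb E|f(\xi)|\le1/L,\qquad f^2\le2s^{1/8}.$$

Set $X^0_{ij}=|r_i'|\,f(\langle\hat r_i',z_j'\rangle)/n$, with a zero row wherever $r_i'=0$. Row $i$ of $X^0Z'$ is an average of $n$ independent vectors with mean $r_i'$ and second moment at most $2s^{1/8}N$. Hence
$$
\mathbb E\|X^0Z'-R'\|_F^2\le2ms^{-7/8}.\tag{10}
$$

Write the $\ell_1$ norm of column $j$ of $X^0$ as $\frac mnY_j$, so that $\mathbb EY_j\le1/L$. For jointly Gaussian standard variables $\xi,\xi'$ with correlation $\varrho$, the Hermite expansion gives Gebelein's inequality
$$|\operatorname{Cov}(\psi(\xi),\psi(\xi'))|\le|\varrho|\operatorname{Var}\psi(\xi).$$
Applying it with $\psi=|f|$ yields
$$
\operatorname{Var}Y_j\le\frac{2s^{1/8}}{m^2}\sum_{i,l}|\langle r_i',r_l'\rangle|\le\frac{2s^{1/8}}m\|R'\|_2\|R'\|_F\le2s^{-3/8}.
$$
Obtain $X$ from $X^0$ by setting to zero every column with $Y_j>2/L$. By Chebyshev's inequality, each column is removed with probability at most $2L^2s^{-3/8}$. Therefore
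$$
\mathbb E\|X-X^0\|_F^2\le4L^2s^{-1/4}\,\frac mn.\tag{11}
$$
Combining (10), (11), Markov's inequality and $\|Z'\|_2\le3\sqrt n$, we obtain with high probability
$$
\|X\|_{1\to1}\le\frac mn\cdot\frac2L,\qquad\|XZ-R\|_F\le\frac{\sqrt m}L.\tag{12}
$$

*Step 3: TACO finishes quickly.* Along any TACO path, $\|X-\Delta(t)\|_{1\to1}\le\frac mn(t+2/L)$. Also $(X-\Delta)Z=A+(XZ-R)$. By (1) and (12), for almost every $t<T$,
$$
-\|A\|_F\frac d{dt}\|A\|_F\ge\gamma h(A)\ge\gamma\,\frac{\langle A,(X-\Delta)Z\rangle}{t+2/L}\ge\gamma\,\|A\|_F\,\frac{\|A\|_F-\sqrt m/L}{t+2/L}.
$$
So $(t+2/L)^\gamma(\|A\|_F-\sqrt m/L)$ is nonincreasing. Since $\|A(0)\|_F\le\sqrt m$,
$$
\frac{\|A(t)\|_F}{\sqrt m}\le\frac1L+\Big(\frac2{Lt}\Big)^\gamma .
$$
At $t_1=L^{-\gamma/(1+\gamma)}$, the right side is at most $3t_1$. If the path has not ended by then, Lemma 1 shows that it ends within a further time $6t_1/\gamma$. Thus $T\le7t_1/\gamma$, and the endpoint $\Delta$ satisfies
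$$
\sum_{ij}|\Delta_{ij}|\le\frac{7mt_1}\gamma.\tag{13}
$$

*Step 4: the Frobenius norm.* Let $H=RZ^\top$. Its entries are centered Gaussians of variance at most $b$, and
$$\langle\Delta,H\rangle=\|R\|_F^2\ge m/b.$$
Put $u=\gamma/(14bt_1)$. By (13), the entries with $|H_{ij}|\le u$ contribute at most $m/(2b)$ to this inner product.

Let $H^>$ keep only the other entries. Then $\mathbb E\|H^>\|_F^2\le3b\,mn\,e^{-u^2/(4b)}$, so with high probability $\|H^>\|_F^2\le mn\,e^{-u^2/(8b)}$. Cauchy–Schwarz gives
$$
\|\Delta\|_F^2\ge\frac{(m/2b)^2}{\|H^>\|_F^2}\ge\frac1{4b^2}\cdot\frac mn\,e^{u^2/(8b)}.
$$
Here $u^2$ is a constant multiple of $(\log s)^{\gamma/(1+\gamma)}$, with the constant depending only on $b$ and $\gamma$. Comparing with (6) proves the theorem for large $s$. ∎

**Proof of Corollary 7.** Every subsequence has a further subsequence along which $N$ is constant or $N\to\infty$. In the first case, Theorem 5 applies.

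In the second case,
$$\mathbb E\|R\|_2^4\le\mathbb E\|RR^\top\|_F^2=m+\frac{m(m-1)}N=o(m^2),$$
while $\|R\|_F^2=m$. Thus $s\to\infty$ in probability, and Theorem 6 applies conditionally on $R$, with $b=1$.

In both cases $\Gamma\to\infty$ in probability, and the data are regular with a fixed $\kappa$ with probability tending to one. Theorem 3 then shows that the cosine tends to zero. ∎
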